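# Repeated Balanced Tuning of Multi-dimensional Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced tuning corrects an output of a Bayesian network classifier by changing many parameters by the same odds ratio. We ask whether repeating such corrections eventually implements any consistent list of expected classifications. For binary variables, we characterise the graphs for which it does, both among all one-dimensional classifiers and among all multi-dimensional classifiers without arcs between their features. The answer depends sharply on the dimension. Repeated tuning of one naive Bayes classifier always terminates, with explicit bounds on the changes of all output probabilities. For two naive Bayes classifiers tuned together, termination is undecidable, even if all instances are expected to have the same class.

## 1 Introduction

A multi-dimensional Bayesian network classifier (MDC) assigns values to several class variables at once [6]. To bring a learned MDC in line with the classifications that an expert expects, Bolt and van der Gaag [3,4] proposed *balanced tuning*. All parameters bearing on an instance are moved in the favourable direction by one common odds ratio, chosen so that the expected class attains a desired probability. The effect of this adjustment on all other outputs is bounded.

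An expert will usually disagree with a classifier about more than one instance, and correcting the second instance may spoil the first. The obvious response is to go through the expert's list again until no disagreement remains. In this paper we ask whether this process ends, given that some parameter values do satisfy the whole list.

To our knowledge, this question has not been posed before. Research on balanced tuning [2–4] addresses one output probability at a time, as does the earlier use of equal log-odds changes within a table [5]. Other studies concern the complexity of finding suitable parameters by any method [8], or error-driven updating of frequency counts [14]. The closest structural results are those on discriminative learning, which is a convex problem when the parents of each child of the class variable are mutually adjacent [7,12]. Balanced tuning cannot simply inherit these results, since it does not descend a given objective and has invariants that confine it to a part of the parameter space.

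For one class variable, we show that success is guaranteed on exactly the *almost perfect* graphs, which properly include the graphs just mentioned. With several class variables the guarantee is lost as soon as any feature has two class parents, and it can be lost even without shared features. Our main result is that repeated tuning of two disconnected naive Bayes classifiers can simulate any computation. Universality is known for some other learning processes, such as replicator dynamics in games [1]. Here it arises on a list that can be satisfied by merely raising two prior probabilities.

Section 2 defines the process. Sections 3 and 4 treat one-dimensional and multi-dimensional classifiers, respectively. Section 5 gives an example, and Sect. 6 lists our conclusions. All proofs are in the appendix.

## 2 Preliminaries

We fix our notation for classifiers and then define repeated balanced tuning.

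### 2.1 Multi-dimensional Classifiers

An MDC is a Bayesian network over class variables $\mathbf C$ and feature variables $\mathbf F$. As in [3], the class variables have no parents. Throughout, all variables are binary, with values $\pm1$, and all parameters lie strictly between 0 and 1. The parameters are *uniform* if all equal $1/2$. An *instance* $\mathbf f$ assigns a value $f_F$ to every feature $F$. We write $P(F)$ for the set of feature parents of $F$, and $O$ for odds. A superscript $o$ refers to the initial parameters.

Let $\sigma(z)=1/(1+e^{-z})$. We will often use that
$$\sigma(z)/\sigma(-z)=e^z,\qquad |\ln\sigma(z)-\ln\sigma(z')|\le|z-z'|. \tag{1}$$

### 2.2 Repeated Balanced Tuning

A *case* $(\mathbf f,\mathbf c)$ is an instance together with an expected class combination. The monotone balancing scheme of [3], with odds ratio $\alpha=e^t$, reads as follows.

**Definition 1.** *A* balanced step *of size $t\ge0$ for $(\mathbf f,\mathbf c)$ changes the parameters compatible with $\mathbf f$ in the tables of the class variables and their children. It adds $t$ to the log-odds of those compatible with $\mathbf c$, and subtracts $t$ from the log-odds of the others. Complementary parameters are co-varied.*

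The remaining tables cancel from $\Pr(\mathbf c\mid\mathbf f)$. A step multiplies each ratio $\Pr(\mathbf c,\mathbf f)/\Pr(\mathbf c',\mathbf f)$ with $\mathbf c'\ne\mathbf c$ by at least $e^t$. So $\Pr(\mathbf c\mid\mathbf f)$ increases continuously to 1 with $t$.

A case is *satisfied* if $\mathbf c$ is the unique most likely class combination given $\mathbf f$. A finite list of cases is *consistent* with a graph if some parameters for that graph satisfy all its cases. We fix an arbitrary target probability $p\in(1/2,1)$ and let $\lambda=\ln(p/(1-p))$.

**Definition 2.** *A* correction *of an unsatisfied case $(\mathbf f,\mathbf c)$ is the balanced step that results in $\Pr(\mathbf c\mid\mathbf f)=p$.* Repeated tuning *sweeps through a list again and again, correcting each case that it finds unsatisfied. It* terminates *when all cases are satisfied. A graph is* tunable *if repeated tuning terminates for all initial parameters and all consistent lists.*

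By (1), a step involving $k$ tables changes the log-odds of an output by at most $2kt$. An unsatisfied case has $\Pr(\mathbf c\mid\mathbf f)\le1/2$, so every correction has size
$$t\ge\lambda/(2k). \tag{2}$$

## 3 Repeated Tuning of One-dimensional Classifiers

Consider a single class variable $C$ with $k-1$ children. We encode an instance $\mathbf f$ by a vector $\phi(\mathbf f)$ whose first coordinate is 1. There is a further coordinate for each child $F$ of $C$ and each assignment $\mathbf u$ to $P(F)$. It equals $f_F$ if $\mathbf u$ is compatible with $\mathbf f$, and 0 otherwise. Thus $\|\phi(\mathbf f)\|^2=k$. A list is *separable with margin* $\gamma>0$ if some unit vector $v$ has $c\,v\cdot\phi(\mathbf f)\ge\gamma$ for all its cases $(\mathbf f,c)$.

Let $\theta_C$ and $\theta_{F,\mathbf u,c}$ be the initial log-odds of $\Pr(C=+1)$ and $\Pr(F=+1\mid\mathbf u,c)$, and let
$$B=|\theta_C|+\sum_{F\text{ child of }C}\ \max_{\mathbf u}\big(|\theta_{F,\mathbf u,+}|+|\theta_{F,\mathbf u,-}|\big).$$
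Although balanced sensitivity functions are nonlinear, the posterior log-odds stay within $B$ of a linear function of the step sizes, however many steps are taken. The classical argument for relaxation methods and perceptrons [10,11] can therefore be adapted.

**Proposition 1.** *Let a list be separable with margin $\gamma$, and let $\mu=2B+\lambda$. Then repeated tuning terminates after at most $2k\mu/(\lambda\gamma^2)$ corrections. At all times, every assignment $\mathbf g$ to a subset of the features has*
$$\left|\ln\frac{O(c\mid\mathbf g)}{O^o(c\mid\mathbf g)}\right|\le\frac{4\mu\sqrt k}{\gamma}.$$
*If a list is not separable, then no sequence of balanced steps from uniform parameters satisfies it.*

The displayed bound extends the single-step guarantee of [3] to an entire run. What remains is to decide when consistency implies separability. We call a child of $C$ a *collider* if it has two non-adjacent parents, where $C$ counts as a parent.

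**Definition 3.** *The graph of a one-dimensional classifier is* almost perfect *if, for every collider $F$ and every other child $G$ of $C$, either $G$ is a parent of $F$, or $F$ and all its parents are parents of $G$.*

**Proposition 2.** *The graph of a one-dimensional classifier is tunable if and only if it is almost perfect.*

Naive Bayes and tree-augmented classifiers have no colliders and hence are tunable. So is the classifier in which $C$ has three children, connected as $F_1\to F_3\leftarrow F_2$. Giving $C$ a fourth child, without any further arcs, destroys this property.

## 4 Repeated Tuning of MDCs

With several class variables, a balanced step ties the changes in different dimensions to each other. We first determine when this prevents success.

**Proposition 3.** *Let some feature of an MDC have two or more class parents. Then there are initial parameters and a consistent list such that no sequence of balanced steps for the listed cases satisfies the list.*

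**Proposition 4.** *The graph of an MDC without arcs between its features is tunable if and only if no feature has more than one class parent and at most one class variable has more than one child.*

Propositions 1–4 do not depend on the order in which unsatisfied cases are corrected. Their counterexamples do not depend on the step sizes either.

Since most multi-dimensional graphs are not tunable, one would like to test beforehand whether repeated tuning will succeed for a given classifier and list. No such test exists.

**Proposition 5.** *There are a fixed graph, consisting of two disconnected naive Bayes classifiers, and a fixed list, in which every case has the expected class $(+1,+1)$, for which the following problem is undecidable: given rational initial parameters, does repeated tuning terminate?*

The list is consistent, as sufficiently high priors satisfy it. In the proof, each case is only ever misclassified in one dimension, but correcting it also changes the other. The influence of one case on another is symmetric within a single naive Bayes classifier. With two classifiers, the two directions of influence can be chosen independently, and this suffices to program a counter machine.

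Even terminating runs therefore admit no analogue of Proposition 1.

**Corollary 1.** *For this graph and list, no computable function of the initial parameters bounds the number of corrections in all terminating runs. The same holds for the largest change in the log-odds of an output probability.*

When no features are shared, a suitable selection of parameters removes these difficulties. In *dimension-wise tuning*, a visit to a case $(\mathbf f,\mathbf c)$ treats each class variable $C_i$ with $\Pr(c_i\mid\mathbf f)\le1/2$ separately. It applies the balanced step to just the tables of $C_i$ and its children, so as to obtain $\Pr(c_i\mid\mathbf f)=p$.

**Corollary 2.** *Let no feature of an MDC have more than one class parent. Dimension-wise tuning terminates for all initial parameters and all consistent lists if and only if each graph obtained by deleting all but one class variable is almost perfect.*

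## 5 Tuning an Example Classifier

Consider a disease $C_1$ with findings $F_1,F_2$ and an unrelated disease $C_2$ with findings $F_3,F_4$. Both diseases have prior probability 0.1. Each finding $F_i$ has probability $x_i=0.8$ if its disease is present and $y_i=0.1$ otherwise. An expert states that a patient with exactly one finding should be classified as having the associated disease only. These four cases are consistent, since raising both priors to 0.5 satisfies them.

The product of the four posterior odds of the associated diseases equals
$$\big(O(C_1=+1)\,O(C_2=+1)\big)^2\cdot\prod_{i=1}^4\frac{x_i(1-x_i)}{y_i(1-y_i)}.$$
A balanced step for any of the cases multiplies the prior odds of one disease by $\alpha$ and divides those of the other by $\alpha$. Their product thus remains $1/81$. Likewise, the odds of $x_i$ and $y_i$ keep the product $4/9$. Writing $X$ for the odds of $x_i$, we find
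$$\frac{x_i(1-x_i)}{y_i(1-y_i)}=\frac94\left(\frac{X+4/9}{X+1}\right)^2<\frac94.$$
The product of the posterior odds therefore stays below $81^{-2}(9/4)^4=4^{-4}$. However long we tune, one of the four patients is given a probability below 0.2 of having the expected disease.

Dimension-wise tuning with $p=0.6$, in contrast, terminates after three corrections per disease, with $\alpha\approx1.99$, $2.47$ and $1.34$.

## 6 Conclusions

We studied balanced tuning as a method for implementing several expected classifications. In one dimension it is reliable exactly on the almost perfect graphs. In two dimensions it can fail on a list of four cases, and its termination is undecidable. For classifiers without shared features, our results favour tuning each dimension separately.

All our results concern binary variables, and the undecidability proof uses the cyclic order of Definition 2. We leave open which multi-dimensional graphs with arcs between their features, but without shared features, are tunable. It is also open whether some simple rule for selecting parameters restores termination when features are shared.

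## Appendix

**Proof of Proposition 1.** Let $w$ be the sum of the vectors $t\,c\,\phi(\mathbf f)$ over all steps so far. The current log-odds of the parameters are $\theta_C+w_0$ and $\theta_{F,\mathbf u,c}+c\,w_{F,\mathbf u}$. So $L(\mathbf f)=\ln O(C=+1\mid\mathbf f)$ equals
$$\theta_C+w_0+\sum_F\ln\frac{\sigma\big(f_F(\theta_{F,\mathbf u,+}+w_{F,\mathbf u})\big)}{\sigma\big(f_F(\theta_{F,\mathbf u,-}-w_{F,\mathbf u})\big)},$$
where $F$ ranges over the children of $C$ and $\mathbf u$ is compatible with $\mathbf f$. By (1),
$$|L(\mathbf f)-w\cdot\phi(\mathbf f)|\le B. \tag{3}$$
For uniform initial parameters $B=0$, which proves the last statement.

Now let $v$ separate the list with margin $\gamma$, and let $w^*=\mu v/\gamma$. Consider a correction of size $t$ for $(\mathbf f,c)$. Let $m$ and $m'=m+kt$ be the values of $c\,w\cdot\phi(\mathbf f)$ before and after it. By (3), $m\le B$ and $m'\le\lambda+B$. The change in $\|w-w^*\|^2$ is
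$$t\big(m+m'-2c\,w^*\cdot\phi(\mathbf f)\big)\le-t\mu. \tag{4}$$
Initially $\|w-w^*\|^2=\mu^2/\gamma^2$, so (2) gives the bound on the number of corrections. Also, $\|w\|\le2\mu/\gamma$ throughout. By (1), every joint probability is within a factor $\exp(\sqrt k\|w\|)$ of its initial value. Summing over the completions of $\mathbf g$ and taking the ratio for the two classes gives the bound on the odds. □

**Proof of Proposition 2.** By Proposition 1, a graph is tunable exactly if all consistent lists are separable. We use a polynomial representation of the log-odds, as in [15]. Let $K$ be the set of children of $C$, and let $W$ be the space of functions $v\cdot\phi$. For $S\subseteq\mathbf F$ let $\chi_S(\mathbf f)=\prod_{F\in S}f_F$. These functions form an orthogonal basis of all functions on the instances.

Call $S$ *covered* if it is empty or consists of some $F\in K$ and a subset of $P(F)$. Then $W$ is spanned by the $\chi_S$ with $S$ covered. A feature $F\in K$ is a collider if and only if $P(F)$ has an uncovered subset. Indeed, a feature parent outside $K$ forms such a subset, and so do two non-adjacent feature parents. If neither occurs, each non-empty subset of $P(F)$ is covered through its topologically last element.

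The log-odds functions of the classifiers on the graph are exactly the sums
$$L=\text{constant}+\sum_{F\in K}r_F(\mathbf u,f_F), \tag{5}$$
in which, for each assignment $\mathbf u$ to $P(F)$, the two values $r_\pm=r_F(\mathbf u,\pm1)$ have opposite signs or are both zero. The condition is necessary because $r_+=\ln(x/y)$ and $r_-=\ln((1-x)/(1-y))$ for two parameters $x,y$. Any values of opposite signs are attained at $y=(1-e^{r_-})/(e^{r_+}-e^{r_-})$ and $x=e^{r_+}y$.

*Sufficiency.* Let the graph be almost perfect, with colliders $H_1,\dots,H_m$ in topological order. Given $L$ as in (5), let $L_j$ be the sum without the terms of $H_{j+1},\dots,H_m$. Then $L_0\in W$.

We claim that $L_{j-1}$ depends on $P(H_j)$ only. An earlier collider and all its parents are parents of $H_j$, by Definition 3 applied to that collider. A non-collider $G\in K$ is a parent of $H_j$, since the other alternative would make $G$ a collider. Its feature parents lie in $K$ and precede $H_j$, so they too are parents of $H_j$. This proves the claim.

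We now construct $\ell_j\in W$ having the sign of $L_j$ wherever $L_j\ne0$, starting with $\ell_0=L_0$. Fix an assignment $\mathbf u$ to $P(H_j)$. The value $L_{j-1}(\mathbf u)$ lies between $L_j(\mathbf u,+1)$ and $L_j(\mathbf u,-1)$. If these two have the same strict sign, then $\ell_{j-1}$ already has that sign, and we put $a_{\mathbf u}=0$. Otherwise we choose $a_{\mathbf u}=\pm1$ with $a_{\mathbf u}sL_j(\mathbf u,s)\ge0$ for both $s=\pm1$. For $D>\max|\ell_{j-1}|$, the function
$$\ell_j=\ell_{j-1}+D\sum_{\mathbf u}a_{\mathbf u}\phi_{H_j,\mathbf u}$$
is as required. So $\ell_m$ separates every list that $L$ satisfies.

*Necessity.* Suppose the graph is not almost perfect. We first find a collider $F$, an uncovered set $S\subseteq P(F)$, and another feature $G\in K$ such that

- (i) $F$ and $G$ are not adjacent, or
- (ii) $F\in P(G)$ and $S\not\subseteq P(G)$.

Take $F,G$ violating Definition 3. If (i) fails, then $F\in P(G)$ and there is a feature $A\in P(F)\setminus P(G)$. If (ii) also fails for every uncovered $S\subseteq P(F)$, then $G$ is a collider, and $A\in K$ because $\{A\}$ must be covered. As $A$ and $G$ are not adjacent, (i) holds for the pair $G,A$.

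Let $S'=\{F,G\}$ in situation (i) and $S'=S\cup\{G\}$ in situation (ii). In both, $S'$ is uncovered; in (ii) this holds because $G$ is its topologically last element. List all instances with $\chi_S=\chi_{S'}$, with expected class $\chi_S$. For every $\ell\in W$,
$$\sum_{\mathbf f\text{ listed}}\chi_S(\mathbf f)\ell(\mathbf f)=\frac12\sum_{\text{all }\mathbf f}\big(\chi_S(\mathbf f)+\chi_{S'}(\mathbf f)\big)\ell(\mathbf f)=0.$$
This non-empty list is therefore not separable.

To see that it is consistent, take $r_G=f_G$ and $\eta=1$ in situation (i), and $r_G=f_Ff_G$ and $\eta=\chi_S$ in situation (ii). On the list, $\chi_Sr_G=\eta f_F$. Let $r_F=-\chi_S/2$ where $\eta f_F=1$, and $r_F=2\chi_S$ where $\eta f_F=-1$. Then $L=r_F+r_G$ has the form (5), and $\chi_SL\in\{1/2,1\}$ on the list. □

**Proof of Proposition 3.** Let $F$ be the first common child of $C_1$ and $C_2$ in a topological order. Let $\mathbf c,\mathbf c',\mathbf z$ assign $(+1,-1)$, $(-1,+1)$, $(-1,-1)$ to these two variables, and $+1$ to all other class variables. List all instances in which the features before $F$ equal $+1$. The expected class is $\mathbf c$ if $f_F=+1$ and $\mathbf c'$ otherwise.

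The list is consistent. Give $F=+1$ probability 0.9 if $(C_1,C_2)=(+1,-1)$ and 0.1 if $(C_1,C_2)=(-1,+1)$. Let the priors of the other class variables favour $+1$, and let all remaining parameters be $1/2$.

Now start from $\Pr(C_1=+1)=\Pr(C_2=+1)=1/3$, with all other tables uniform. After any sequence of steps, let $D$ be the total size of those for class $\mathbf c$ minus the total size of those for $\mathbf c'$. By symmetry we may assume $D\ge0$. Consider the factors of $\Pr(\mathbf c',\mathbf f)/\Pr(\mathbf z,\mathbf f)$ for listed instances with $f_F=-1$.

- The priors contribute $e^{-D}/2\le1/2$.
- A child of $C_2$ before $F$ is not a child of $C_1$, and contributes $\sigma(-D)/\sigma(D)\le1$. Other features before $F$ contribute 1.
- The parameter for $F=-1$ given $\mathbf z$ equals $\sigma(D)\ge1/2$, so $F$ contributes less than 2.
- The later features can successively be given values that contribute at most 1, since one distribution cannot exceed another at both values.

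The resulting case is listed and not satisfied. □

**Proof of Proposition 4.** By Proposition 3 we may assume that no feature is shared. The posterior then factorises as
$$\Pr(\mathbf c\mid\mathbf f)=\prod_i\sigma\big(c_iL_i(\mathbf f)\big), \tag{6}$$
where $L_i$ is the log-odds function formed from the tables of $C_i$ and its children. A case is satisfied exactly if all $c_iL_i(\mathbf f)$ are positive. A balanced step acts as a one-dimensional step on each factor, so (3) holds in dimension $i$ with its own $w^i$, $\phi^i$ and $B_i$.

Suppose $C_1$ and $C_2$ each have at least two children. Extend the four cases of Sect. 5 in all possible ways to the remaining features, expecting $+1$ for the remaining class variables. The list is consistent, since the remaining features can be made uninformative. From uniform parameters, $w^1_0+w^2_0=0$ at all times. By (3), for $i=1,2$, the average of $L_i$ over the cases expecting $C_i=+1$ equals $w^i_0$. These averages cannot both be positive.

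Conversely, let each $C_i$ with $i\ge2$ have at most one child, and suppose a consistent list receives infinitely many corrections. For $i\ge2$, two cases have either orthogonal or equal vectors $\phi^i$. In the latter event they expect the same value of $C_i$, by consistency. So no step decreases $c_iw^i\cdot\phi^i(\mathbf f)$ for any case. By (2) and (3), $c_iL_i(\mathbf f)\to\infty$ for every case that is corrected infinitely often.

By (6), every sufficiently late correction thus starts with $c_1L_1\le0$ and ends with $c_1L_1\le\lambda+1$. The list is separable in the first dimension, by the proof of Proposition 2. So (4) holds for these corrections with $\mu=2B_1+\lambda+1$. Together with (2), this eventually makes a squared distance negative, a contradiction. □

**Proof of Proposition 5.** A counter machine has finitely many registers holding natural numbers, and one halting instruction. Each other instruction is an *increment*, which adds 1 to a register and jumps, or a *test*. A test takes one branch if its register is zero, and otherwise decrements the register and takes another branch. We fix a machine for which halting on given initial register contents is undecidable [9].

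*Step 1: a system of increasing counters.* Introduce a counter $e_i$ for each non-halting instruction $i$, two further counters $o_i,d_i$ for each test, and a *clock*. All start at zero. The *exit counter* of an increment is $e_i$. The exit counters of the zero and non-zero branches of a test are $o_i$ and $d_i$.

Let $\mathrm{in}_i$ be the sum of the exit counters leading to instruction $i$, plus 1 if $i$ is the first instruction. Express each register as its initial content, plus the $e_i$ of its increments, minus the $d_i$ of its tests. Let $\mathrm{reg}_i$ be this expression for the register of instruction $i$. In each round, simultaneously increment all counters whose *guard* is positive:

| counter | guard |
|---|---|
| $e_i$ | $\mathrm{in}_i-e_i$ |
| $o_i$ | $\mathrm{in}_i-e_i-\mathrm{reg}_i$ |
| $d_i$ | $e_i-o_i-d_i$ |
| clock | $1-\mathrm{in}_{\mathrm{halt}}$ |

By induction, exactly one of the quantities $\mathrm{in}_i-e_i$, $e_i-o_i-d_i$ and $\mathrm{in}_{\mathrm{halt}}$ equals 1, the others are 0, and the system follows the machine. An increment or a test of a zero register takes one round. A test of a non-zero register increments $e_i$ in one round and $d_i$ in the next. In particular, no guard ever exceeds 1.

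Let $n(\tau)$ be the vector of counters after round $\tau$. The guards have the form $Mn+b$ with integer $M$ and $b$, and only $b$ depends on the input. Let $T\le\infty$ be the number of rounds until $\mathrm{in}_{\mathrm{halt}}=1$. The clock is incremented in rounds $1,\dots,T$, and nothing is incremented afterwards.

*Step 2: sign vectors.* A *group* is a pair $a=(g,s)$ of a counter $g$ and an index $s\in\{1,2\}$. A counter will be represented by the difference between its two groups, which keeps errors from being amplified. This is the familiar device of forming a saturated unit, as used in [13], from two ramps. Define matrices indexed by the groups by $Q^1=I$ and
$$(Q^2y)_{(g,s)}=y_{(g,s)}+3\sum_hM_{gh}\big(y_{(h,2)}-y_{(h,1)}\big).$$
Let $q$ bound the sum of the absolute entries of either matrix. Choose an odd $R\ge16(3q+1)$ so large that the expected absolute value $\kappa$ of a sum of $R$ independent fair signs is at least $4q$.

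For $Q\in\{Q^1,Q^2\}$ we construct linearly independent vectors $v_{ar},v'_{ar}\in\{\pm1\}^N$, for all groups $a$ and $r=1,\dots,R$. They have first coordinate $+1$ and satisfy the following, where $\langle\cdot,\cdot\rangle$ is the inner product divided by $N$:
$$\text{the }v_{ar}\text{ are orthonormal},\qquad\langle v_{ar},v'_{a'r'}\rangle=-Q_{aa'}/R,\qquad\langle v'_{ar},v'_{a'r'}\rangle\ge1/8. \tag{7}$$

Take independent fair signs $V_0$ and $V_{ar}$, and let $J_a$ be the majority of $V_{a1},\dots,V_{aR}$. By symmetry, $\mathbb E[V_{ar}J_a]=\kappa/R$. Given these signs, draw each $V'_{a'r'}$ independently. It equals $V_0$ with probability $1/2$, equals $-\operatorname{sign}(Q_{aa'})J_a$ with probability $|Q_{aa'}|/\kappa$ for each $a$, and is a fresh fair sign otherwise. Then
$$\mathbb E[V_{ar}V'_{a'r'}]=-Q_{aa'}/R,\qquad\mathbb E[V'_{ar}V'_{a'r'}]\ge1/4-q^2/\kappa^2\ge1/8.$$

A fresh sign is used with probability at least $1/4$, so every joint pattern of the $V_{ar}$ and $V'_{ar}$ has positive probability. These probabilities are rational. Let $N$ be a common denominator, for both matrices. Use each pattern as a coordinate $N$ times its probability, with the all-positive pattern first. This gives (7). The vectors are linearly independent because every pattern occurs.

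*Step 3: the classifier and the list.* Each of the two class variables gets $N-1$ children, so that an instance is given by two sign vectors $\phi^1,\phi^2$ with first coordinate $+1$. In dimension $i$ we use the vectors constructed for $Q^i$. For each pair $(a,r)$ we list two cases:

- a *copy case*, with $v_{ar}$ in dimension 1 and $v'_{ar}$ in dimension 2;
- a *guard case*, with $v'_{ar}$ in dimension 1 and $v_{ar}$ in dimension 2.

All cases expect $(+1,+1)$, and the copy cases come first. The graph and the list do not depend on the input. The *main value* of a case is its log-odds $L_i$ in the dimension of its unprimed vector. Its *side value* is its log-odds in the other dimension.

In each dimension we use parameters of the form $\Pr(C=+1)=\sigma(w_0)$ and $\Pr(F_j=+1\mid c)=\sigma(cw_j)$. Then $L=w\cdot\phi$ exactly, and a step of size $t$ for a listed case adds $t\phi$ to $w$. For a unit $U$, we prescribe these initial values:

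- main value $-U$ for each copy case;
- main value $(4-s-3b_g)U$ for each guard case of group $(g,s)$;
- side value $(3q+1)U$ for every case.

By linear independence, these equations have a rational solution for $w/U$ in each dimension. Let $E=\lambda+2+6\|M\|$, where $\|M\|$ is the largest absolute row sum. Take $U=u\ln2\ge4E$, with $u$ a multiple of all denominators in the solutions. The initial parameters are then rational and computable from the input.

Let $y_{ar}$ and $x_{ar}$ be $N$ times the total size of the steps so far for the copy case and the guard case $(a,r)$, respectively. Let $y_a$ and $x_a$ be their averages over $r$. By (7), the main values for $a=(g,s)$ are
$$\text{copy:}\quad y_{ar}-x_a-U,\qquad\qquad\text{guard:}\quad x_{ar}-(Q^2y)_a+(4-s-3b_g)U. \tag{8}$$

*Step 4: the simulation.* Let $Y_g=y_{(g,2)}-y_{(g,1)}$ and $X_g=x_{(g,2)}-x_{(g,1)}$. We prove the following for every sweep $\tau\le T+1$, by joint induction over the visits to the cases.

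- (a) All side values are at least $U\tau$ throughout the sweep. Each correction leaves its case with a main value in $[\lambda,\lambda+2^{-\tau}]$.
- (b) The visit to copy case $(a,r)$ leaves $y_{ar}-x_a-U\in[\lambda,\lambda+1]$. After all copy cases have been visited, $|Y_g-Un_g(\tau-1)|\le2$ for all $g$.
- (c) A guard case of counter $g$ is corrected if and only if $g$ is incremented in round $\tau$. The correction raises $x_{ar}$ by an amount in $[U/2,5U/2]$.

For (a), statements (b) and (c) for the earlier visits give $x_a,y_a\le3U\tau$ for all groups. They also give $x_a,y_a\ge U(\tau-1)/2$ for the groups of the clock. By (7), each side value is therefore at least
$$(3q+1)U+\frac R8\cdot\frac{U(\tau-1)}2-3qU\tau\ \ge\ U\tau.$$
So a case is corrected exactly if its main value is non-positive. The correction raises the side value of that case to some $L'\ge U\tau\ge\lambda+2+\tau$. Its new main value $L$ solves $\sigma(L)\sigma(L')=p$, whence
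$$0\le L-\lambda=\ln\frac{1+e^{-L'}}{1-e^{\lambda-L'}}\le3e^{\lambda-L'}\le2^{-\tau}.$$

For (b), note from (8) that distinct cases of the same kind do not affect each other's main values. In the first sweep all copy cases are corrected. In a later sweep, the main value of a copy case has dropped by at least $U/2>\lambda+1$ if the guard cases of its counter were corrected in the previous sweep. Otherwise it is unchanged. The copy cases of a counter are thus all corrected in the former event, and none is in the latter. This proves the first part of (b).

By (8) and (a), correcting the copy cases of $g$ in sweep $\tau$ leaves $|Y_g-X_g|\le2^{-\tau}$. Correcting its guard cases leaves $|X_g-Y_g-U|\le2^{-\tau}$, because the terms involving $M$ and $b$ are the same for both groups. These two events alternate, starting with the former while $X_g=0$. The latter has occurred $n_g(\tau-1)$ times before sweep $\tau$. The accumulated error is at most $2\sum_{j\ge1}2^{-j}=2$, which proves the second part.

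For (c), the numbers $x_{ar}$ of one group differ by at most 1 at the start of the sweep. Indeed, they either are all zero, or were last set in one sweep according to (8) and (a). By (b), we thus have $|x_{ar}-y_a+U|\le\lambda+2$ when guard case $(a,r)$ is visited. Let $z=(Mn(\tau-1)+b)_g$ be the guard of its counter. By (b) and (8), its main value is within $E$ of
$$(3-s-3z)U.$$
If $z\le0$, the main value is at least $U-E>0$, and the case is not corrected. If $z=1$, the main value is within $E$ of $-sU$, and the case is corrected. The increase in $x_{ar}$ then differs from $sU$ by at most $E+\lambda+1\le U/2$. This proves (c).

If $T=\infty$, the guard cases of the clock are corrected in every sweep. If $T<\infty$, no guard case is corrected in sweep $T+1$, and all main and side values are positive at its end. Repeated tuning thus terminates if and only if the machine halts. □

**Proof of Corollary 1.** A terminating run in the construction above makes at least $T$ corrections. It ends with side values of at least $U(T+1)$, so that some output probability is at most $e^{-U(T+1)}$. The initial output probabilities are computable positive rationals. Either bound would therefore give a computable bound on $T$ for all halting inputs, which would decide halting. □

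**Proof of Corollary 2.** Equation (6) holds also with arcs between the features. Dimension-wise tuning hence consists of independent runs of one-dimensional repeated tuning, and Proposition 2 gives sufficiency. For necessity, extend a one-dimensional counterexample by expecting $+1$ for all other class variables. □
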